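\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}
\title{A Short Proof of the Exact Tail Asymptotics for a Discrete-Time
Preemptive Priority Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song, Liu and Dai found the exact tail asymptotics of the stationary
distribution of a discrete-time preemptive priority queue with two Bernoulli
arrival streams and geometric service times. We give a short, self-contained
proof of their theorems. A level-crossing identity puts the generating functions
in the form $\pi_{0,0}\,r(y)^i/(1-G(y))$, where $r$ and $G$ have nonnegative
coefficients. This locates the dominant singularity at once, and Cauchy's
inequality then gives the three types of low-priority tail for every fixed number
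$i$ of high-priority customers. The high-priority tail follows from the binomial
theorem. We assume only that the four parameters lie in $(0,1)$ and that the load
is below one, which removes two restrictions of the original paper. A few of its
printed formulas are corrected along the way.
\end{abstract}

{\small
\noindent{\bf MSC(2000):} 60K25, 60J10.

\noindent{\bf Keywords:} Discrete-time queue $\cdot$ Preemptive priority $\cdot$
Renewal equation $\cdot$ Exact tail asymptotics}

\section{Introduction}

In a preemptive priority queue the high-priority customers behave as if they were
alone, while the low-priority customers accumulate during the interruptions.
Miller \cite{M} computed the joint distribution of the two queue lengths in the
$M/M/1$ case by the matrix-geometric method, and Alfa, Liu and He \cite{ALH}
extended that approach to discrete-time models with several classes. Abate and
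Whitt \cite{AW} wrote the low-priority waiting time of the $M/G/1$ priority queue
as a geometric random sum, and used this to show that its tail need not be
exponential.

For the joint queue length distribution, exact tail asymptotics were obtained by
Li and Zhao \cite{LZ1} in continuous time and by Song, Liu and Dai \cite{SLD} in
discrete time. The main result of \cite{SLD} is that, in the low-priority
direction, the decay is geometric with a prefactor $1$, $j^{-1/2}$ or $j^{-3/2}$,
according to the sign of an explicit number $F(y_0)$. The proof uses the kernel
method, which is developed for general walks in the quarter plane in
\cite{LZ2,Z}. It rationalizes the boundary generating function, and this creates
false poles, which are sorted out by a four-case study of the zeros of $F$. It
then applies a Tauberian-like theorem, solves a further recurrence in each regime
to leave the boundary, and treats the high-priority direction by a separate
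induction.

We avoid these steps by keeping the generating function in the form of a geometric
series, $\pi_{0,0}\,r^i/(1-G)$. Since $G$ has nonnegative coefficients, only its
values on the positive axis matter, and the three regimes are $G(y_0)>1$,
$G(y_0)=1$ and $G(y_0)<1$. The same formula covers every $i$ and both directions.
No asymptotic theorem is quoted other than Stirling's formula. The argument also
needs neither of the conditions $\mu_l\le\mu_h$ and $p+q+\mu_h+\mu_l=1$ imposed in
\cite{SLD}, where the case $\mu_l>\mu_h$ was left aside.

The ingredients are classical, and our contribution is their combination. The
geometric dependence on $i$ is Miller's structure \cite{M}, and $r$ comes from the
same quadratic equation as in \cite{SLD}. The idea of exploiting a geometric sum
is that of Abate and Whitt \cite{AW}. The recursions of Sleptchenko, Selen, Adan
and van Houtum \cite[(2.5), (2.7)]{SSAH}, derived for numerical purposes, are a
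continuous-time counterpart of our Lemma~\ref{lem:gf}. Zuk and Kirszenblat
\cite{ZK} invert a similar product formula by contour integration, for a
non-preemptive queue with equal service rates. Our Lemma~\ref{lem:coef} is a case
of Darboux's method, and the trichotomy for $1/(1-G)$ is the familiar one of
supercritical, critical and subcritical compositions; see \cite[Chapter~VI]{FS}.

Section 2 describes the model and records two balance relations, which are solved
in Section 3. Section 4 finds the dominant singularity. Sections 5 and 6 prove the
asymptotics in the two directions. Section 5.3, on which no proof depends, matches
our constants with those of \cite{SLD}.

\section{Model description and balance equations}

Let $p,q,\mu_h,\mu_l\in(0,1)$, and write $\bar x=1-x$. At the start of each slot a
high-priority customer arrives with probability $p$ and a low-priority customer
with probability $q$. If a high-priority customer is then present, one such
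customer leaves at the end of the slot with probability $\mu_h$. Otherwise a
low-priority customer, if there is one, leaves with probability $\mu_l$. All these
trials are independent. The numbers $(Q_1,Q_2)$ of high- and low-priority
customers between slots form an irreducible Markov chain, the early arrival system
of \cite{SLD}. We assume throughout that
\[
\rho=\rho_h+\rho_l<1,\qquad\text{where }\rho_h=p/\mu_h,\quad \rho_l=q/\mu_l .
\]
From every state except the origin, $Q_1/\mu_h+Q_2/\mu_l$ has mean increment
$\rho-1$. By Foster's criterion there is thus a unique stationary distribution
$\pi_{i,j}$. Put
\[
\psi_i(y)=\sum_{j\ge0}\pi_{i,j}y^j,\qquad
\pi_j^{(l)}=\sum_{i\ge0}\pi_{i,j},\qquad
\pi_i^{(h)}=\sum_{j\ge0}\pi_{i,j},
\]
and
\[
\alpha=p\bar\mu_h,\quad \beta=\bar p\mu_h,\quad \gamma=1-\alpha-\beta,\quad
w=\frac{\alpha}{\beta},\quad \nu=\bar p\mu_l,\quad u=u(y)=\bar q+qy .
\]
Note that $\gamma=p\mu_h+\bar p\bar\mu_h>0$ and $1-w=(1-\rho_h)/\bar p>0$.

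The queue $Q_1$ goes up by one with probability $\alpha$ and, when positive, down
by one with probability $\beta$. No low-priority customer leaves in a slot that
ends with $Q_1\ge1$. Hence, for $0\le y\le1$,
\begin{equation}\label{eq:int}
\psi_i=u\,(\alpha\psi_{i-1}+\gamma\psi_i+\beta\psi_{i+1}),\qquad i\ge1 .
\end{equation}
Next, $Q_2$ moves from $j$ to $j+1$ with probability $q$ if $Q_1\ge1$, and with
probability $q(1-\nu)$ if $Q_1=0$. It moves from $j+1$ to $j$ only if $Q_1=0$, and
then with probability $\bar q\nu$. In equilibrium the two flows are equal:
\begin{equation}\label{eq:cut}
q\big(\pi_j^{(l)}-\nu\pi_{0,j}\big)=\bar q\nu\,\pi_{0,j+1},\qquad j\ge0 .
\end{equation}

\section{Renewal equation and generating functions}

Let $\lambda_\pm=\gamma\pm2\sqrt{\alpha\beta}$, so that
$|\lambda_-|<\lambda_+=1-(\sqrt\beta-\sqrt\alpha)^2<1$. Put $u_0=1/\lambda_+$ and
define $y_0>1$ by $u(y_0)=u_0$. Set
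\[
\Delta(y)=(1-\gamma u)^2-4\alpha\beta u^2=(1-\lambda_+u)(1-\lambda_-u),\qquad
r(y)=\frac{1-\gamma u-\sqrt{\Delta(y)}}{2\beta u},
\]
taking the principal square root of each factor of $\Delta$. Then $r$ solves the
characteristic equation of \eqref{eq:int},
\begin{equation}\label{eq:r}
r=u\,(\alpha+\gamma r+\beta r^2),
\end{equation}
and substitution gives $r(1)=w$ and $r(y_0)=\sqrt w$.

\begin{lem}\label{lem:r}
{\rm(i)} The function $r$ is continuous on the disc $|y|\le y_0$ and analytic at
each of its points other than $y_0$. Its Taylor coefficients are nonnegative and
$r(0)>0$. In particular $|r(y)|\le\sqrt w<1$ on this disc.

{\rm(ii)} Near $y_0$, both $\sqrt\Delta$ and $r$ are analytic functions of
$s=\sqrt{1-y/y_0}$, with
\[
\sqrt\Delta=\delta s+O(s^3),\qquad r=\sqrt w\,\big(1-\kappa s+O(s^2)\big),
\]
where $\delta=2(\alpha\beta)^{1/4}\sqrt{qy_0}$ and
$\kappa=\delta/(2u_0\sqrt{\alpha\beta})$.
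\end{lem}

\begin{proof}
(i) As a function of $u$, $r$ is analytic for $|u|<u_0$, continuous for
$|u|\le u_0$, and zero at $u=0$. Comparing powers of $u$ in \eqref{eq:r} shows
inductively that its coefficients are nonnegative, the first being $\alpha$. Now
substitute $u=\bar q+qy$, noting that $|u|<u_0$ when $|y|\le y_0$ and $y\ne y_0$.

(ii) Use $1-\lambda_+u=\lambda_+qy_0s^2$ and
$\lambda_+(1-\lambda_-u_0)=4\sqrt{\alpha\beta}$.
\end{proof}

Define
\[
G(y)=\frac{qy}{\bar q\nu}\Big(\frac1{1-r(y)}-\nu\Big)
=\frac{qy}{\bar q\nu}\big(1-\nu+r(y)+r(y)^2+\cdots\big).
\]
By Lemma~\ref{lem:r}, $G$ is continuous on $|y|\le y_0$ and analytic there except
at $y_0$, and $G(y)=\sum_{n\ge1}g_ny^n$ with all $g_n\ge0$ and $g_1>0$. Since
$\nu(1-w)=\mu_l(1-\rho_h)$,
\begin{equation}\label{eq:G1}
1-G(1)=\frac{1-\rho}{\bar q(1-\rho_h)}>0 .
\end{equation}

\begin{lem}\label{lem:gf}
We have $\pi_{0,0}=(1-\rho)/(\bar p\bar q)$ and
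\begin{equation}\label{eq:main}
\psi_i(y)=\frac{\pi_{0,0}\,r(y)^i}{1-G(y)},\qquad i\ge0,\quad |y|\le1 .
\end{equation}
\end{lem}

\begin{proof}
Fix $y\in[0,1]$. The characteristic roots of \eqref{eq:int} are $r\in(0,w]$ and
$w/r\ge1$. Since $\psi_i(y)\to0$ as $i\to\infty$, the second root does not
contribute, and $\psi_i=\psi_0r^i$. Hence $\sum_j\pi_j^{(l)}y^j=\psi_0/(1-r)$.
Multiplying \eqref{eq:cut} by $y^{j+1}/(\bar q\nu)$ and summing over $j$ gives the
renewal equation
\[
G\psi_0=\psi_0-\pi_{0,0}.
\]
As $|G(y)|\le G(1)<1$ for $|y|\le1$, this proves \eqref{eq:main} on $[0,1]$, and so
on the unit disc. Finally, $\sum_i\psi_i(1)=1$ gives $\pi_{0,0}=(1-w)(1-G(1))$,
and \eqref{eq:G1} applies.
\end{proof}

\section{Analysis of singularities}

The following lemma will serve for all three regimes.

\begin{lem}\label{lem:coef}
Let $A(y)=\sum_j a_jy^j$ be analytic at every point of the disc $|y|\le R$ other
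than $R$. Suppose that, for $|y|<R$ and $y$ near $R$, it has a convergent expansion
$A(y)=\sum_{k\ge-2}c_ks^k$ in $s=\sqrt{1-y/R}$. Then
\[
R^ja_j=c_{-2}+\frac{c_{-1}}{\sqrt\pi}\,j^{-1/2}\big(1+O(j^{-1})\big)
-\frac{c_1}{2\sqrt\pi}\,j^{-3/2}+O(j^{-2}).
\]
\end{lem}

\begin{proof}
Let $h=A-\sum_{k=-2}^3c_ks^k$. Near $R$ we have $h=\sum_{k\ge4}c_ks^k$ and
$d/dy=-(2Rs)^{-1}d/ds$, so $h''(y)$ is bounded there. By compactness $h''$ is
bounded on all of $|y|<R$. Cauchy's inequality for $h''$ then shows that the
coefficient of $(y/R)^j$ in $h$ is $O(j^{-2})$. For $j\ge2$, the coefficients of
$(y/R)^j$ in $s^{-2},s^{-1},1,s,s^2,s^3$ are
\[
1,\quad m_j,\quad 0,\quad -\frac{m_j}{2j-1},\quad 0,\quad
\frac{3m_j}{(2j-1)(2j-3)},
\]
where $m_j=4^{-j}\binom{2j}{j}=(\pi j)^{-1/2}(1+O(j^{-1}))$ by Stirling's formula.
\end{proof}

The regimes are described in \cite{SLD} by the polynomial
\[
F(y)=y\big[(\gamma+2\beta)u-1\big]+2\nu u(1-y),
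\]
in which $\gamma+2\beta=\bar p+\mu_h$. To relate it to $G$, take $y\in[0,y_0]$ and
write \eqref{eq:r} as $1/u=\alpha/r+\gamma+\beta r$. Subtracting $1$ gives
\begin{equation}\label{eq:r2}
q(1-y)=1-u=u(1-r)(\alpha/r-\beta).
\end{equation}
Since $\sqrt\Delta=1-\gamma u-2\beta ur$, we get
$(\gamma+2\beta)u-1-\sqrt\Delta=2u(\beta-\alpha/r)=2q(y-1)/(1-r)$. Therefore
\begin{equation}\label{eq:FG}
F(y)-y\sqrt{\Delta(y)}=2(y-1)\Big(\frac{qy}{1-r}-\nu u\Big)
=2\bar q\nu\,(y-1)\big(G(y)-1\big),
\end{equation}
and this extends to $|y|\le y_0$ by analytic continuation. In particular,
\emph{$F(y_0)$ has the sign of $G(y_0)-1$}.

Let $\eta_1>\eta_2$ be the roots of the quadratic equation
\begin{equation}\label{eq:eta}
(\beta-\alpha-\nu+\nu\eta)(\nu q-q+\nu\bar q\eta)=\alpha q .
\end{equation}
Both factors increase with $\eta$. So the roots are real and distinct, and $\eta_1$
is the one at which both factors are positive.

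\begin{lem}\label{lem:dom}
Let $R$ be the largest $y\in[1,y_0]$ with $G(y)\le1$.

{\rm(i)} Every $\psi_i$ continues analytically, by \eqref{eq:main}, to each point
of $|y|\le R$ other than $R$.

{\rm(ii)} If $F(y_0)>0$, then $1<R<y_0$. If $F(y_0)\le0$, then $R=y_0$.

{\rm(iii)} If $F(y_0)\ge0$, then $G(R)=1$, $R=1/\eta_1$, and $r(R)$ equals
\[
r_*=\frac{\alpha}{\beta-\nu(1-\eta_1)} .
\]
\end{lem}

\begin{proof}
If $|y|\le R$ and $y\ne R$, then $\operatorname{Re}y<R$. Since $g_n\ge0$ and
$g_1>0$,
\[
\operatorname{Re}G(y)=\sum_{n\ge1}g_n\operatorname{Re}(y^n)<G(R)\le1 ,
\]
which proves (i). On $[1,y_0]$ the function $G$ is continuous and strictly
increasing, with $G(1)<1$. This gives (ii) and the first claim of (iii).

The equation $G(R)=1$ says that $qR=\nu u(1-r)$, with $u$ and $r$ evaluated at $R$.
Put $\eta=1/R$. This equation and \eqref{eq:r2} give
\[
\nu(q+\bar q\eta)=\frac q{1-r},\qquad \frac\alpha r-\beta=\nu(\eta-1).
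\]
The two factors in \eqref{eq:eta} are thus $\alpha(1-r)/r$ and $qr/(1-r)$. They are
positive with product $\alpha q$, so $\eta=\eta_1$. The second displayed equation
gives $r=r_*$.
\end{proof}

\section{Exact tail asymptotics for the low-priority queue}

\subsection{Boundary and joint probabilities}

Put $K=\bar q\nu\pi_{0,0}=\mu_l(1-\rho)$. The constants for the three regimes are
\[
A_1=\frac{\pi_{0,0}\,\eta_1}{G'(1/\eta_1)},\qquad
A_2=\frac{2K(y_0-1)}{\sqrt\pi\,\delta y_0},\qquad
A_3=\frac{K\delta y_0(y_0-1)}{\sqrt\pi\,F(y_0)^2},\qquad
\theta=\frac{-F(y_0)}{2u_0y_0\sqrt{\alpha\beta}} .
\]
Each is positive in the regime where it is used. The next theorem contains
Theorems 5.1 and 5.2 of \cite{SLD}, with the corrections given in Section 5.3.

\begin{thm}\label{thm:low}
Let $p,q,\mu_h,\mu_l\in(0,1)$ and $\rho<1$. Fix $i\ge0$ and let $j\to\infty$.

{\rm(i)} If $F(y_0)>0$, then $\pi_{i,j}\sim A_1\,r_*^{\,i}\,\eta_1^{\,j}$.

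{\rm(ii)} If $F(y_0)=0$, then $\pi_{i,j}\sim A_2\,w^{i/2}\,j^{-1/2}\,y_0^{-j}$.

{\rm(iii)} If $F(y_0)<0$, then
$\pi_{i,j}\sim A_3\,(1+\theta i)\,w^{i/2}\,j^{-3/2}\,y_0^{-j}$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:dom}(i), we may apply Lemma~\ref{lem:coef} to $\psi_i$ once we
have expanded it in $s=\sqrt{1-y/R}$.

In case (i), $R=1/\eta_1<y_0$, so $r$ and $G$ are analytic at $R$, and
$1-G=RG'(R)s^2+O(s^4)$ with $G'(R)>0$. By \eqref{eq:main}, $\psi_i$ has a simple
pole at $R$, with $c_{-2}=A_1r_*^{\,i}$.

In the other two cases $R=y_0$. By \eqref{eq:main}, \eqref{eq:FG} and
Lemma~\ref{lem:r}(ii),
\begin{equation}\label{eq:exp}
\psi_i(y)=\frac{2K(1-y)\,r^i}{F(y)-y\sqrt{\Delta(y)}}
=2K(1-y_0)\,w^{i/2}\,
\frac{1-i\kappa s+O(s^2)}{F(y_0)-\delta y_0s+O(s^2)},
\end{equation}
where the last numerator and denominator are analytic in $s$. If $F(y_0)=0$, then
$c_{-2}=0$ and $c_{-1}=\sqrt\pi A_2w^{i/2}$. If $F(y_0)<0$, then $c_{-2}=c_{-1}=0$
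and
\[
c_1=\frac{2K(1-y_0)\,w^{i/2}}{F(y_0)}\Big(\frac{\delta y_0}{F(y_0)}-i\kappa\Big)
=-2\sqrt\pi\,A_3(1+\theta i)\,w^{i/2}.
\]
In each case the coefficient found is nonzero, and Lemma~\ref{lem:coef} gives the
assertion.
\end{proof}

\subsection{The marginal distribution}

In all three regimes $\pi_{0,j+1}/\pi_{0,j}\to1/R$. Hence \eqref{eq:cut} gives
\begin{equation}\label{eq:marg}
\pi_j^{(l)}=\nu\pi_{0,j}+\frac{\bar q\nu}{q}\,\pi_{0,j+1}
\sim\nu\Big(1+\frac{\bar q}{qR}\Big)\pi_{0,j}.
\end{equation}
The marginal tail is therefore of the same type as the boundary tail. The term in
$\pi_{0,j+1}$ is missing in \cite[Section 5.3]{SLD}.

\subsection{Comparison of the constants}

Here we take the parameters as in \cite{SLD}, and refer to its arXiv version.
Write $M=(\gamma+2\beta)u-1$. Then $M^2-\Delta=4\beta u(u-1)$, whence
\[
F^2-y^2\Delta=4u(1-y)\big[\nu^2u(1-y)+\nu yM-\beta qy^2\big]
=4\bar q\nu^2u(1-y)(1-\eta_1y)(1-\eta_2y).
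\]
The last step is a comparison of coefficients with \eqref{eq:eta}. The numbers
$\eta_1,\eta_2$ of \cite{SLD} come from the same factorization, so they agree with
ours. The first equality in \eqref{eq:exp} now reads
\begin{equation}\label{eq:rat}
\psi_0=\Lambda\cdot\big(F+y\sqrt\Delta\big),\qquad
\Lambda(y)=\frac{\pi_{0,0}}{2\nu u(1-\eta_1y)(1-\eta_2y)} .
\end{equation}
If $y_1$ is the second zero of $\Delta$, then
$\delta=(\bar p-\mu_h)q\sqrt{y_0(y_1-y_0)}$. With
$a=\pi_{0,0}\eta_1/(2\nu(\eta_1-\eta_2))$, the boundary constants of \cite{SLD} are
therefore
\[
C_{l,1}=\frac{2aF(1/\eta_1)}{u(1/\eta_1)},\qquad
C_{l,2}=\frac{a\delta y_0}{\sqrt\pi\,u_0},\qquad
C_{l,3}=-\frac{\delta\Lambda(y_0)}{2\sqrt\pi}.
\]
Read $c_{-2}$, $c_{-1}$ and $c_1$ off \eqref{eq:rat} in the three respective cases,
using $F(R)=R\sqrt{\Delta(R)}$ in the first two. The result is
\[
A_1=C_{l,1},\qquad A_2=C_{l,2},\qquad A_3=y_0\,C_{l,3}.
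\]
Thus the printed $C_{l,3}$ lacks a factor $y_0$. It is lost in \cite{SLD} on passing
from the coefficients of $\psi_0'$ to those of $\psi_0$. Also, the power $y_0^{\,j}$
in the statements of Theorems 5.1 and 5.2 there is a misprint for $y_0^{-j}$.

For $i\ge1$, the constants of \cite{SLD} involve
$b_2(y)=y[(1-\alpha)u-1]+\nu u(1-y)$ and
\[
h_2(x_0(y),y)=b_2(y)+\beta uyr=\tfrac12\big(F(y)-y\sqrt{\Delta(y)}\big),
\qquad x_0=r/w .
\]
In the first two cases this vanishes at $R$, so the printed ratio
$C_{i,k}/C_{l,k}$, $k=1,2$, is
\[
-\frac{b_2(R)}{\beta u(R)R}\;r_*^{\,i-1}=r_*^{\,i},
\]
and $r_*=r(y_0)=\sqrt w$ in the second case. In the third case the printed ratio is
\[
-\frac{b_2(y_0)+(i-1)F(y_0)/2}{\beta u_0y_0}\;w^{(i-1)/2}=(1+\theta i)\,w^{i/2}.
\]
All three ratios agree with Theorem~\ref{thm:low}.

\section{Exact tail asymptotics for the high-priority queue}

Let $r_0=r(0)$ and $C=r'(0)/r_0$. Differentiating $1/u=\alpha/r+\gamma+\beta r$ at
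$y=0$ and using \eqref{eq:r}, we obtain
\[
C=\frac q{\bar q}\cdot\frac{\alpha+\gamma r_0+\beta r_0^2}{\alpha-\beta r_0^2},
\]
which is positive because $r_0<\sqrt w$. These are the constants of
\cite[Theorem 6.1]{SLD}.

\begin{thm}\label{thm:high}
Let $p,q,\mu_h,\mu_l\in(0,1)$ and $\rho<1$. For fixed $j\ge0$, as $i\to\infty$,
\[
\pi_{i,j}\sim\frac{C^j\pi_{0,0}}{j!}\;i^j\,r_0^{\,i}.
\]
Moreover, $\pi_i^{(h)}=(1-w)w^i$ for every $i\ge0$.
\end{thm}

\begin{proof}
Write $r(y)=r_0(1+\varepsilon(y))$, so that $\varepsilon(y)=Cy+O(y^2)$, and let
$[y^j]$ denote the coefficient of $y^j$. Since $\psi_i=\psi_0r^i$, the binomial
theorem gives
\[
\pi_{i,j}=r_0^{\,i}\sum_{k=0}^j\binom ik\,[y^j]\big(\psi_0\,\varepsilon^k\big).
\]
The sum is a polynomial in $i$. Its term $k=j$ is $\binom ij\pi_{0,0}C^j$, and the
other terms have lower degree. Finally, $\pi_i^{(h)}=\psi_0(1)w^i$, and these
numbers sum to $1$.
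\end{proof}

The constant $1-w$ equals $(1-\rho_h)/\bar p$. It is printed as $(1-\rho)/\bar p$ at
the end of \cite[Section 6]{SLD}.

\end{document}
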